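# A Sharp Analysis of Dropout for Matrix and Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout regularizes a factorization by randomly suppressing its rank-one terms. For matrices, Cavazza et al. proved that if the dropout rate is adapted to the number $d$ of terms, the convex envelope of the induced regularizer is a multiple of the squared nuclear norm. Mianjy et al. later showed that the regularizer equals this envelope once $d$ reaches the rank. We treat tensors of every order $p\ge 2$ and factorizations of every size. The induced regularizer is still the squared nuclear norm, but for $p\ge3$ no finite size need attain it. Our main theorem determines the worst relative gap between the dropout problem and the convex problem, over all data of all dimensions, for every size and every rate. For matrices it is exactly $\theta^2/(4(1-\theta))$, where $\theta$ is the retain probability. For $p\geq3$ we determine it up to a factor depending only on $p$. Under the adaptive rate, the gap has order $d^{-2}$ for matrices and $d^{-1-1/p}$ for $p\ge3$. The same orders are sharp for the squared distance between the solutions.

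## 1 Introduction

Dropout [1] trains a model while keeping each of its units with probability $\theta$. Matrix factorization is one of the few settings in which its effect can be computed. The units are the terms $u_kv_k^\top$ of a product $UV^\top$, and dropping them adds the penalty $\frac{1-\theta}{\theta}\sum_{k=1}^d\|u_k\|^2\|v_k\|^2$ to the squared loss.

Cavazza, Lane, Haeffele, Murino and Vidal [2] proposed letting $\theta$ depend on $d$ so that $\frac{1-\theta}{\theta}=\lambda d$ for a fixed $\lambda>0$. The least penalty over all factorizations of $Y$ is then the square of a quasi-norm $\|Y\|_\vartriangle$. Their main result is that the convex envelope of $\|Y\|_\vartriangle^2$ is $\lambda\|Y\|_\star^2$. Mianjy, Arora and Vidal [4] strengthened this by showing that every size $d\ge\operatorname{rank}Y$ attains the value $\lambda\|Y\|_\star^2$.

The argument of [4] rotates the factors until all terms have the same norm. Sums of rank-one tensors of order $p\ge3$ have no such rotational freedom, and we show that exactness at finite size fails for them. For matrices it also fails when $d$ is below the rank. The question is therefore how accurately dropout with $d$ terms implements squared nuclear norm regularization. We answer it without any assumption on the data or the dimensions.

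**Paper contributions.**

1. We show that $\|Y\|_\vartriangle^2=\lambda\|Y\|_\star^2$ for tensors of every order. For $p\ge3$, the infimum over $d$ need not be attained.
2. For each data tensor, we bound the gap between the dropout optimum and the convex optimum by $O(d^{-2})$. The constant involves a stable rank of the data, but not its dimensions.
3. We determine the worst relative gap for all $d$ and $\lambda$. This is our main result. The gap is exactly $1/(4\lambda d(1+\lambda d))$ for matrices, and has order $1/(\lambda d(1+\lambda d^{1/p}))$ for each $p\ge3$.
4. We deduce the sharp worst-case rate at which dropout solutions approach the convex solution.

**Paper outline.** Section 2 discusses earlier work. Sections 3 and 4 set up the criterion and relate it to the nuclear norm. Section 5 states the main theorem, Section 6 describes the data that make it sharp, and Section 7 concludes. The longer proofs are in the Supplementary Material.

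## 2 Related Work

The link between dropout and the squared nuclear norm is due to [2, 3]. Mianjy et al. [4] also describe the global minimizers for matrices at a fixed size. The matrix case of our theorem can be viewed as a worst-case evaluation of their solution, although we prove it directly. Mianjy and Arora [5] extend the envelope theorem to deep linear networks, and Pal et al. [6] to block dropout. In both of these works the object being factorized is a matrix.

For tensors, Kolbeinsson et al. [7] apply dropout to the components of regression layers and derive the deterministic form of the objective. Liu [8] studies the criterion considered here, with the dimensions and the number of terms fixed, and determines how its optimum decays as the dropout rates vanish. That paper also treats matrices with unequal rates. We know of no earlier sharp comparison with the convex problem that is uniform in the dimensions. For background on the tensor nuclear norm, see Friedland and Lim [9].

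Maurey's sampling argument [10] gives a relative gap of at most $1/(\lambda d)$, and is the baseline for our upper bound. Several other tools are borrowed:

- The upper bound in Proposition 1 applies the proportional volume sampling of Nikolov, Singh and Tantipongpipat [11].
- Lemma 1 is a rounding form of Banaszczyk's balancing theorem for ellipsoids [12].
- The cubic in Lemma 2 combines Bomze's regularization [14] of the Motzkin–Straus program [13] with Nesterov's passage from that program to cubic forms [15].

We include proofs of the versions we need.

## 3 Dropout Criterion and Tensor Factorization

Let $p\ge2$ and $X\in\mathbb R^{n_1\times\dots\times n_p}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. A tensor is *simple* if it has the form $u_1\otimes\dots\otimes u_p$, possibly zero. An *atom* is a simple tensor of norm one. The nuclear and spectral norms are
$$\|Y\|_\star=\min\Big\{\sum_i c_i:\ Y=\sum_i c_iA_i,\ c_i\ge0,\ A_i\text{ atoms}\Big\},\qquad \|Q\|_\sigma=\max_{A\text{ atom}}\langle Q,A\rangle .$$
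They are dual to each other, and for $p=2$ they are the usual matrix norms.

Let $T_1,\dots,T_d$ be simple, and let $r_1,\dots,r_d$ be independent Bernoulli$(\theta)$ variables with $0<\theta<1$. Put
$$\kappa=\frac{1-\theta}{\theta},\qquad \lambda=\frac{\kappa}{d}.$$
Each $r_k/\theta$ has mean $1$ and variance $\kappa$. Hence, as in [2],
$$\mathbb E\Big\|X-\frac1\theta\sum_k r_kT_k\Big\|^2=\Big\|X-\sum_kT_k\Big\|^2+\kappa\sum_k\|T_k\|^2. \tag{1}$$
With $Z_k=dT_k$ and $\bar Z=\frac1d\sum_kZ_k$, the right side becomes
$$f(Z)=\|X-\bar Z\|^2+\frac\lambda d\sum_{k=1}^d\|Z_k\|^2 .$$
We compare the two optimal values
$$F_d(X)=\min_{Z_1,\dots,Z_d\text{ simple}}f(Z),\qquad F(X)=\min_Y\ \|X-Y\|^2+\lambda\|Y\|_\star^2 .$$
Both minima exist by coercivity. The second problem has a unique minimizer $Y^*$. A *dropout solution* $Y_d$ is the tensor $\bar Z$ at a minimizer of the first.

The adaptive rate of [2] is $\theta(d)=\bar\theta/(d-(d-1)\bar\theta)$. It amounts to holding $\lambda=(1-\bar\theta)/\bar\theta$ fixed as $d$ varies.

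## 4 Connections with the Tensor Nuclear Norm

Define
$$\Theta_d(Y)=\inf\Big\{\frac1d\sum_k\|Z_k\|^2:\ Z_k\text{ simple},\ \bar Z=Y\Big\},\qquad \|Y\|_\vartriangle^2=\inf_d\lambda\,\Theta_d(Y).$$
For $p=2$, $\|\cdot\|_\vartriangle$ is the quasi-norm of [2].

**Proposition 1.** *Let $D=n_1\cdots n_p/\max_jn_j$. Then $\Theta_d(Y)\ge\|Y\|_\star^2$ for all $d$, and*
$$\Theta_d(Y)\le\frac{d}{d-D+1}\,\|Y\|_\star^2\qquad\text{for } d\ge D .$$
*Consequently $\|Y\|_\vartriangle^2=\lambda\|Y\|_\star^2$. If $p\ge3$ and all $n_j\ge2$, some $Y$ satisfies $\Theta_d(Y)>\|Y\|_\star^2$ for every $d$.*

Thus no convex envelope is needed at any order. However, this bound requires $d\ge D$. To remove the dimensions, we express the gap between the two problems through the optimality condition of the convex one.

**Proposition 2.** *Let $X\ne0$. A tensor $Y$ with $s=\|Y\|_\star$ equals $Y^*$ if and only if $s>0$ and*
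$$X=Y+\lambda sQ\quad\text{for some $Q$ with}\quad \|Q\|_\sigma=1,\ \ \langle Q,Y\rangle=s .$$
*In that case put $\rho=\|Q\|^2$ and $\varphi(Z)=\|Z\|^2-2s\langle Q,Z\rangle+s^2$. Then $\varphi\ge0$ on simple tensors, and*
$$F(X)=\lambda s^2(1+\lambda\rho),\qquad f(Z)-F(X)=\|\bar Z-Y^*\|^2+\frac\lambda d\sum_k\varphi(Z_k). \tag{2}$$

*Proof.* The first claim is the subgradient condition $X-Y\in\lambda\|Y\|_\star\,\partial\|Y\|_\star$, which excludes $Y=0$. It gives the formula for $F$. For simple $Z$ we have $\langle Q,Z\rangle\le\|Z\|$, so $\varphi(Z)\ge(\|Z\|-s)^2$. Finally,
$$\|X-\bar Z\|^2=\|Y^*-\bar Z\|^2+2\lambda s^2-2\lambda s\langle Q,\bar Z\rangle+\lambda^2s^2\rho .$$
Adding $\frac\lambda d\sum_k\|Z_k\|^2$ and subtracting $F(X)$ gives (2). ∎

The symbols $s,Q,\rho,\varphi$ keep these meanings below.

## 5 Tensor Dropout with Finitely Many Terms

We begin with a bound for each data tensor.

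**Proposition 3.** *For all $p\ge2$, $d\ge1$, $\lambda>0$ and $X\neq0$,*
$$\|Y_d-Y^*\|^2\ \le\ F_d(X)-F(X)\ \le\ s^2\min\Big\{\frac1d,\ \frac{\rho^p}{d^2}\Big\}.$$
*Moreover, $\rho\le(1+1/\lambda)^2\,\|X\|^2/\|X\|_\sigma^2$.*

The reason for the rate $d^{-2}$ is that all atoms in an optimal decomposition of $Y^*$ maximize the same multilinear form $Q$. This confines them to an ellipsoid whose squared semi-axes sum to $\rho^p$, where their weights can be rounded with small error.

Now define the worst relative gap
$$\Gamma_p(d,\lambda)=\sup_{n_1,\dots,n_p}\ \sup_{X\ne0}\ \frac{F_d(X)-F(X)}{F(X)} .$$

**Theorem 1.** *For every $d\ge1$ and $\lambda>0$,*
$$\Gamma_2(d,\lambda)=\frac1{4\lambda d\,(1+\lambda d)}=\frac{\theta^2}{4(1-\theta)} .$$
*For every $p\ge3$ there is $c_p>0$ such that, for all $d\ge1$ and $\lambda>0$,*
$$\frac{c_p}{\lambda d\,(1+\lambda d^{1/p})}\ \le\ \Gamma_p(d,\lambda)\ \le\ \frac1{\lambda d\,(1+\lambda d^{1/p})} .$$

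For example, matrix dropout with $\theta=1/2$ is always within a factor $9/8$ of the convex optimum, and this factor is attained at every size. For $p\ge3$ and the adaptive rate, relative accuracy $\varepsilon$ on all data is reached exactly when $d$ is at least of order $\varepsilon^{-p/(p+1)}$.

**Corollary 1.** *Fix $p$ and $\lambda$. As $d\to\infty$, the supremum of $\|Y_d-Y^*\|^2/\|X\|^2$ over all dimensions, data and dropout solutions has order $d^{-2}$ if $p=2$, and order $d^{-1-1/p}$ if $p\ge3$.*

## 6 Worst-Case Examples

For matrices, take $X=I_{2d}$. Proposition 2 with $Q=I_{2d}$ gives $Y^*=I_{2d}/(2\kappa+1)$ and $F(X)=4d\kappa/(2\kappa+1)$. Every $\bar Z$ has rank at most $d$. Writing $t=\|\bar Z\|_\star$, we have $\operatorname{tr}\bar Z\le t$ and $\|\bar Z\|^2\ge t^2/d$, so
$$f(Z)\ge 2d-2t+\frac{(1+\kappa)t^2}{d}\ge\frac{d(2\kappa+1)}{\kappa+1}.$$
Therefore
$$\frac{F_d(I_{2d})}{F(I_{2d})}\ge1+\frac1{4\kappa(1+\kappa)},\qquad \frac{\|Y_d-Y^*\|^2}{\|I_{2d}\|^2}\ge\frac1{2(2\kappa+1)^2}, \tag{3}$$
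where the second inequality again uses $\operatorname{rank}Y_d\le d$.

For $p\ge3$, we construct a form $Q$ of small Frobenius norm that has many isolated maximizers, and let $Y^*$ average more than $d$ of them. A factorization must then either miss part of $Y^*$ or move its terms away from the maximizers. By (2), both have a cost.

**Proposition 4.** *For each $p\ge3$ there are $c,C>0$ with the following property. Let $d\ge1$ and $\lambda>0$, and let $(\rho_0,h_0)$ be either $(d^{1/p},d^{1/p})$ or $(d^{2/p},1)$. Then there is a tensor $X$ of order $p$, with $s=1$ and $\rho\le C\rho_0$, such that all simple $Z_1,\dots,Z_d$ satisfy*
$$\|\bar Z-Y^*\|^2\ge\frac cd\qquad\text{or}\qquad\frac1d\sum_k\varphi(Z_k)\ge\frac c{h_0}.$$

## 7 Conclusions

The equivalence between adaptive dropout and squared nuclear norm regularization holds at every tensor order, with a finite-size error that does not depend on the dimensions. We found the worst case exactly for matrices, and up to a factor depending on $p$ for tensors. The best value of $c_p$ remains open. Our statements concern global minimizers, and do not assert that training reaches them.

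## References

1. N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR* 15, 2014.
2. J. Cavazza, C. Lane, B. Haeffele, V. Murino, R. Vidal. An analysis of dropout for matrix factorization. arXiv:1710.03487, 2017.
3. J. Cavazza, P. Morerio, B. Haeffele, C. Lane, V. Murino, R. Vidal. Dropout as a low-rank regularizer for matrix factorization. *AISTATS*, 2018.
4. P. Mianjy, R. Arora, R. Vidal. On the implicit bias of dropout. *ICML*, 2018.
5. P. Mianjy, R. Arora. On dropout and nuclear norm regularization. *ICML*, 2019.
6. A. Pal, C. Lane, R. Vidal, B. Haeffele. On the regularization properties of structured dropout. *CVPR*, 2020.
7. A. Kolbeinsson et al. Tensor dropout for robust learning. arXiv:1902.10758.
8. M. Liu. Precision complexity of algebraic computation: from border rank to quantization and dropout. arXiv:2612.21447, 2026.
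9. S. Friedland, L.-H. Lim. Nuclear norm of higher-order tensors. *Math. Comp.* 87, 2018.
10. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–81.
11. A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. arXiv:1802.08318.
12. W. Banaszczyk. A Beck–Fiala-type theorem for Euclidean norms. *European J. Combin.* 11, 1990.
13. T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.
14. I. Bomze. Evolution towards the maximum clique. *J. Global Optim.* 10, 1997.
15. Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.
16. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

# Supplementary Material

## Proofs from Section 4: Connections with the Tensor Nuclear Norm

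### Proof of Proposition 1

*Lower bound.* We have $\|\bar Z\|_\star\le\frac1d\sum_k\|Z_k\|\le(\frac1d\sum_k\|Z_k\|^2)^{1/2}$.

*Upper bound.* We may assume $\|Y\|_\star=1$. Unfold $Y$ along its largest mode as $Y=\sum_i\pi_iu_iv_i^\top$. Here $\pi$ is a probability vector, the $u_i$ are unit vectors, and the $v_i\in\mathbb R^D$ are atoms of order $p-1$.

Fix $0<\varepsilon<1$. Let $w$ equal $v_i$ with probability $(1-\varepsilon)\pi_i$, and a uniformly chosen standard basis vector with probability $\varepsilon$. Then $M=\mathbb E\,ww^\top$ is positive definite. Write $Y=UV^\top$, where $U$ and $V$ have columns $\sqrt{\pi_i}u_i$ and $\sqrt{\pi_i}v_i$. Since $(1-\varepsilon)VV^\top\preceq M$, we have $V^\top M^{-1}V\preceq I/(1-\varepsilon)$. As $\|U\|=1$,
$$\operatorname{tr}(YM^{-1}Y^\top)\le\frac1{1-\varepsilon}.$$

Draw independent copies $w_1,\dots,w_d$ of $w$, and put $S=\sum_kw_kw_k^\top$. Expand a $j\times j$ minor of $S$ multilinearly in its rows. Terms that repeat an index $k$ vanish, and the other terms have independent rows. The expected minor is therefore $d!/(d-j)!$ times the corresponding minor of $M$. Taking $j=D$ and $j=D-1$ gives
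$$\mathbb E\operatorname{tr}\big(Y\operatorname{adj}(S)Y^\top\big)=\frac{\operatorname{tr}(YM^{-1}Y^\top)}{d-D+1}\ \mathbb E\det S,\qquad \mathbb E\det S>0.$$
Since $\operatorname{adj}S\succeq0$, some outcome has $S$ invertible and
$$\operatorname{tr}(YS^{-1}Y^\top)\le\frac1{(1-\varepsilon)(d-D+1)}.$$
The simple tensors $T_k=(YS^{-1}w_k)w_k^\top$ sum to $Y$, and $\sum_k\|T_k\|^2=\operatorname{tr}(YS^{-1}Y^\top)$. Take $Z_k=dT_k$ and let $\varepsilon\to0$.

*Non-attainment.* Let $Q=e_1^{\otimes p}+e_2^{\otimes p}$ and $Y=t e_1^{\otimes p}+(1-t)e_2^{\otimes p}$, with $t\in(0,1)$ irrational. For an atom $A$ with unit factors $u_j$, Cauchy–Schwarz in two modes other than $j$ gives
$$\langle Q,A\rangle\le\max\{|u_j(1)|,|u_j(2)|\}\le1 .$$
So $\langle Q,A\rangle=1$ forces every $u_j\in\{\pm e_1,\pm e_2\}$, and hence $A\in\{e_1^{\otimes p},e_2^{\otimes p}\}$. It also follows that $\|Y\|_\star=1$.

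If $\Theta_d(Y)=1$, the infimum is attained by compactness, and $\sum_k(\|Z_k\|^2-2\langle Q,Z_k\rangle+1)=0$. Each summand is nonnegative, so each $Z_k$ is one of these two atoms. Then $dt$ is an integer, a contradiction. ∎

## Proofs from Section 5: Tensor Dropout with Finitely Many Terms

**Lemma 1** (cf. [12]). *Let $a_i=Lb_i$ be finitely many vectors, where $L$ is a matrix and $\|b_i\|\le1$. For any reals $t_i$ there are $\nu_i\in\{\lfloor t_i\rfloor,\lceil t_i\rceil\}$ with $\|\sum_i(\nu_i-t_i)a_i\|^2\le\|L\|^2/4$.*

*Proof.* Let $I$ index the non-integer $t_i$, and let $\Pi_I$ be the orthogonal projection onto $V_I=\operatorname{span}\{a_i:i\in I\}$. We prove the bound $\|\Pi_IL\|^2/4$ by induction on $|I|$. The case $I=\emptyset$ is trivial.

If the $a_i$ with $i\in I$ are dependent, move $t$ along a dependence until a coordinate first becomes an integer. This preserves $\sum_it_ia_i$, and the induction hypothesis applies.

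Otherwise, $w=\sum_{i\in I}t_ia_i$ is an interior point of the parallelepiped $\sum_{i\in I}[\lfloor t_i\rfloor,\lceil t_i\rceil]\,a_i$ in $V_I$. Let $w'$ be a nearest boundary point. It lies on a facet where some coordinate $i$ is an integer, and $w-w'$ is parallel to the unit normal $e\in V_I$ of that facet. The opposite facet hyperplane is at distance $|\langle a_i,e\rangle|$ from this one and is no closer to $w$. Hence
$$\|w-w'\|\le\tfrac12|\langle a_i,e\rangle|\le\tfrac12\|L^\top e\|.$$
Round the coordinates of $w'$ by induction. That error lies in $V_{I\setminus\{i\}}$, which is orthogonal to $e$. The total squared error is at most
$$\tfrac14\big(\|L^\top e\|^2+\|\Pi_{I\setminus\{i\}}L\|^2\big)=\tfrac14\|\Pi_IL\|^2. \qquad∎$$

### Proof of Proposition 3

The first inequality follows from (2). The bound on $\rho$ follows from $\|X\|_\sigma\le(1+\lambda)s$ and $\lambda^2s^2\rho\le F(X)\le\|X\|^2$.

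For the remaining inequality, scale so that $s=1$. Write $Y^*=\sum_i\pi_iA_i$, with atoms $A_i$ and positive weights summing to one. Since $\langle Q,Y^*\rangle=1$, each $A_i$ satisfies $\langle Q,A_i\rangle=1$ and $\varphi(A_i)=0$. If every $Z_k$ is chosen among the $A_i$, then (2) reduces to
$$f(Z)-F(X)=\|\bar Z-Y^*\|^2.$$
Drawing the $Z_k$ independently according to $\pi$ makes the expectation of this quantity at most $1/d$.

For the second bound, let $Q_{(j)}$ be the mode-$j$ unfolding of $Q$. Write $A_i=u_1\otimes\dots\otimes u_p$ with unit factors, and put $w_j=\bigotimes_{l\ne j}u_l$. Then $\|Q_{(j)}w_j\|\le\|Q\|_\sigma=1$ and $\langle u_j,Q_{(j)}w_j\rangle=1$, so $u_j=Q_{(j)}w_j$. Consequently
$$A_i=LB_i,\qquad L=Q_{(1)}\otimes\dots\otimes Q_{(p)},\qquad B_i=w_1\otimes\dots\otimes w_p .$$
Here $\|B_i\|=1$ and $\|L\|^2=\rho^p$, and $L$ does not depend on $i$.

Fix a scalar $\Lambda$ with $\Lambda^2>\rho^p$. The vector $(A_i,\Lambda)$ is the image of the unit vector $(B_i,1)/\sqrt2$ under $\sqrt2\,(L\oplus\Lambda)$. Lemma 1 with $t_i=d\pi_i$ gives integers $\nu_i\ge0$ such that
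$$\Big\|\sum_i(\nu_i-d\pi_i)A_i\Big\|^2+\Lambda^2\Big(\sum_i\nu_i-d\Big)^2\le\frac{\rho^p+\Lambda^2}2<\Lambda^2 .$$
This forces $\sum_i\nu_i=d$. Taking $\nu_i$ copies of $A_i$ gives $F_d-F\le(\rho^p+\Lambda^2)/(2d^2)$. Let $\Lambda^2\downarrow\rho^p$. ∎

### Proof of Theorem 1

*Matrices.* The lower bound is (3). For the upper bound, scale so that $s=1$, and let $Y^*=\sum_i\pi_iA_i$ be a singular value decomposition with $\pi_i>0$. The $A_i$ are orthonormal and $\langle Q,A_i\rangle=1$. Put
$$t_i=d\pi_i,\qquad x_i=\langle X,A_i\rangle=\frac{\kappa+t_i}{d},\qquad X^\perp=X-\sum_ix_iA_i.$$
Since $x_i-\pi_i=\lambda$ and $\sum_it_i=d$,
$$F(X)=\|X^\perp\|^2+\sum_i\lambda^2+\lambda=\|X^\perp\|^2+\sum_i\frac{\kappa x_i^2}{\kappa+t_i}.$$
Given integers $\nu_i\ge0$ with sum $d$, use $\nu_i$ copies of the term $x_iA_i/(\kappa+\nu_i)$ in (1). This shows
$$F_d(X)\le\|X^\perp\|^2+\sum_i\frac{\kappa x_i^2}{\kappa+\nu_i}.$$

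Partition $[0,d)$ into half-open intervals of lengths $t_i$. Let $\nu_i$ count the points of a uniformly shifted copy of $\mathbb Z$ in the $i$th interval. Then $\sum_i\nu_i=d$, $\nu_i\in\{\lfloor t_i\rfloor,\lceil t_i\rceil\}$ and $\mathbb E\nu_i=t_i$. With $b=\kappa+\lfloor t_i\rfloor$ and $\tau=t_i-\lfloor t_i\rfloor$,
$$\mathbb E\,\frac{\kappa+t_i}{\kappa+\nu_i}=1+\frac{\tau(1-\tau)}{b(b+1)}\le1+\frac1{4\kappa(1+\kappa)} .$$
Taking expectations in the bound on $F_d(X)$ proves the matrix case.

*Upper bound for $p\ge3$.* By (2) and Proposition 3,
$$\frac{F_d-F}{F}\le\frac{\min\{1,\rho^p/d\}}{\lambda d\,(1+\lambda\rho)} .$$
The right side increases in $\rho$ up to $\rho=d^{1/p}$ and decreases afterwards. Its value at that point is the claimed bound.

*Lower bound for $p\ge3$.* Proposition 4, proved below, and (2) give $F_d-F\ge c\min\{1/d,\lambda/h_0\}$ and $F\le\lambda(1+C\lambda\rho_0)$. Hence, for some $c'>0$ depending only on $p$,
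$$\Gamma_p\ge c'\,\frac{\min\{1,\kappa/h_0\}}{\kappa\,(1+\lambda\rho_0)} .$$
There are three cases.

- If $\kappa\ge d^{1/p}$, the choice $\rho_0=h_0=d^{1/p}$ gives the claim directly.
- If $1\le\kappa<d^{1/p}$, choose $(\rho_0,h_0)=(d^{2/p},1)$. Then $\lambda\rho_0\le d^{3/p-1}\le1$, so $\Gamma_p\ge c'/(2\kappa)$.
- If $\kappa<1$, regard matrices as tensors with $n_3=\dots=n_p=1$. Then $\Gamma_p\ge\Gamma_2\ge1/(8\kappa)$.

The last two bounds imply the claim because $\kappa=\lambda d$. ∎

### Proof of Corollary 1

The upper bounds follow from $\|Y_d-Y^*\|^2\le\Gamma_pF(X)\le\Gamma_p\|X\|^2$. For $p=2$, the lower bound is (3).

For $p\ge3$, take $X$ from Proposition 4 with $\rho_0=h_0=d^{1/p}$. By (2) and Proposition 3, every minimizer satisfies $\frac1d\sum_k\varphi(Z_k)\le1/(\lambda d)$. For large $d$ this is less than $c/h_0$, so $\|Y_d-Y^*\|^2\ge c/d$. Finally, $\|X\|^2\le2+2\lambda^2\rho=O(d^{1/p})$. ∎

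## Proofs from Section 6: Worst-Case Examples

Fix $p\ge3$, $m\in\{p,2p\}$ and an integer $q\ge1$. In this section, $c$ and $C$ are positive constants that may change from line to line. **They depend only on $p$, and in particular not on $q$.** We identify tensors with multilinear forms.

### A cubic with many isolated maximizers

Split $\mathcal V=[m]\times[q]$ into the $m$ parts $\{l\}\times[q]$. For $v,w\in\mathcal V$, set $W_{vw}=1$ if they lie in different parts, $W_{vv}=\frac12$, and $W_{vw}=0$ otherwise. Put $n=mq+(mq)^2$, and write $y\in\mathbb R^n$ as $(a,B)$ with $a\in\mathbb R^{\mathcal V}$ and $B\in\mathbb R^{\mathcal V\times\mathcal V}$. Define
$$\Phi(a)_{vw}=\sqrt{W_{vw}}\,a_va_w,\qquad \omega=\sqrt{1-\tfrac1{2m}},\qquad g(a,B)=\frac{3\sqrt3}{2\omega}\,\langle B,\Phi(a)\rangle .$$
Let $\mathcal S$ consist of the vectors $a$ with exactly one nonzero entry in each part, equal to $\pm1/\sqrt m$. Set
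$$\mathcal Y=\Big\{\Big(\sqrt{\tfrac23}\,a,\ \frac{\Phi(a)}{\sqrt3\,\omega}\Big):a\in\mathcal S\Big\}.$$

**Lemma 2.** *The points of $\mathcal Y$ are unit vectors at which $g=1$. Every unit $y\in\mathbb R^n$ satisfies $1-g(y)\ge c\operatorname{dist}(y,\mathcal Y)^2$.*

*Proof.* For a unit vector $a$, let $\mu_l$ be the sum and $\chi_l$ the maximum of $a_v^2$ over part $l$. Then $\|\Phi(a)\|^2=1-\sum_l\mu_l^2+\frac12\sum_va_v^4$. This equals $\omega^2$ on $\mathcal S$, which proves the first sentence. In general,
$$\Delta:=\omega^2-\|\Phi(a)\|^2\ \ge\ \frac12\sum_l\Big(\mu_l-\frac1m\Big)^2+\frac12\sum_l\mu_l(\mu_l-\chi_l).$$
If $\Delta\le1/(8m^2)$, then all $\mu_l\ge1/(2m)$, so $\sum_l(\mu_l-\chi_l)\le4m\Delta$. Therefore
$$\begin{aligned}\operatorname{dist}(a,\mathcal S)^2&=\sum_l\Big[\mu_l-\chi_l+\big(\sqrt{\chi_l}-m^{-1/2}\big)^2\Big]\\&\le\sum_l\Big[\mu_l-\chi_l+2m(\mu_l-\chi_l)^2+2m\big(\mu_l-\tfrac1m\big)^2\Big]\le C\Delta .\end{aligned}$$
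For larger $\Delta$, the same bound holds because distances between unit vectors are at most $2$.

Now let $y$ be a unit vector. The claim is trivial if $g(y)\le0$. Otherwise write $y=(a\cos\psi,B\sin\psi)$, with $a,B$ of unit norm and $0<\psi<\pi/2$. Then $g(y)$ is the product of three numbers in $(0,1]$:
$$g_1=\tfrac{3\sqrt3}2\cos^2\psi\sin\psi,\qquad g_2=\frac{\|\Phi(a)\|}\omega,\qquad g_3=\Big\langle B,\frac{\Phi(a)}{\|\Phi(a)\|}\Big\rangle .$$
So $1-g(y)\ge1-g_i$ for each $i$. On $[0,\pi/2]$, the function $g_1$ has a unique, nondegenerate maximum at $\psi_0=\arcsin(1/\sqrt3)$. With $a^*\in\mathcal S$ nearest to $a$, we obtain
$$1-g_1\ge c(\psi-\psi_0)^2,\qquad 1-g_2\ge\frac\Delta2\ge c\|a-a^*\|^2,\qquad 1-g_3=\frac12\Big\|B-\frac{\Phi(a)}{\|\Phi(a)\|}\Big\|^2 .$$
Also $\|\Phi(a)-\Phi(a^*)\|\le2\|a-a^*\|$, so the normalizations of these two vectors differ by at most $4\|a-a^*\|/\omega$. Thus $y$ is within $C\sqrt{1-g(y)}$ of the point of $\mathcal Y$ associated with $a^*$. ∎

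### From the cubic to a multilinear form

Put $\alpha=\sqrt{1-2/p}$, $\beta=\sqrt{2/p}$ and $K=(p-1)\alpha^{p-2}$. For unit $y\in\mathbb R^n$, let $\hat y=(\alpha,\beta y)\in\mathbb R^{1+n}$. For $u_j=(t_j,y_j)\in\mathbb R^{1+n}$, define
$$Q_0(u_1,\dots,u_p)=\frac1K\sum_{i<j}\langle y_i,y_j\rangle\prod_{l\ne i,j}t_l .$$
Then $Q_0(\hat y,\dots,\hat y)=1$ and $\|Q_0\|^2\le Cn$.

**Lemma 3.** *Every atom $A$ can be written as $u_1\otimes\dots\otimes u_p$ with unit factors so that, for some unit $y$,*
$$\sum_j\|u_j-\hat y\|^2\le C\big(1-\langle Q_0,A\rangle\big).$$

*Proof.* On $[0,\pi/2]^p$ consider
$$P(\psi)=\sum_{i<j}w_{ij}(\psi),\qquad w_{ij}(\psi)=\cos\psi_i\cos\psi_j\prod_{l\ne i,j}\sin\psi_l .$$
Let $\psi^*$ have all coordinates equal to $\arcsin\alpha$, so that $P(\psi^*)=K$. Note that $K>1$: it equals $2/\sqrt3$ for $p=3$, and it exceeds $3/e$ for $p\ge4$.

At a maximizer of $P$, no coordinate vanishes. Indeed, suppose $\psi_1=0$. Only the terms $w_{1j}$ survive, and since $P>1$, at least two are positive, say $w_{12}$ and $w_{13}$. Then
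$$\frac{\partial P}{\partial\psi_1}\ge\cos\psi_2\cos\psi_3\prod_{l\ge4}\sin\psi_l>0,$$
contradicting maximality.

With $\psi_3,\dots,\psi_p>0$ fixed, we can write
$$P=b_0\cos\psi_1\cos\psi_2+b_1\sin(\psi_1+\psi_2)+b_2\sin\psi_1\sin\psi_2,\qquad b_0>0,\ b_2\ge0 .$$
This is $\frac{b_0+b_2}2\cos(\psi_1-\psi_2)$ plus a function of $\psi_1+\psi_2$. So a maximizer has $\psi_1=\psi_2$, and its second derivative along $(1,-1,0,\dots,0)$ is negative. By symmetry, all its coordinates agree.

On the diagonal, $P=\binom p2\cos^2\psi_1\sin^{p-2}\psi_1$ has a unique, nondegenerate maximum at $\psi^*$. The Hessian of $P$ at $\psi^*$ commutes with permutations, so it acts as a scalar on the diagonal and as a scalar on its orthogonal complement. We have shown that both scalars are negative. By compactness,
$$K-P(\psi)\ge c\|\psi-\psi^*\|^2 .$$

Now write $A=\sigma\,u_1\otimes\dots\otimes u_p$, where $\sigma=\pm1$ and $u_j=(\sin\psi_j,\ z_j\cos\psi_j)$ with $z_j$ unit and $\psi_j\in[0,\pi/2]$. Then
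$$K\big(1-\langle Q_0,A\rangle\big)=K-P(\psi)+\frac12\sum_{i<j}w_{ij}(\psi)\,\|z_i-\sigma z_j\|^2 .$$
Suppose the left side is below a sufficiently small constant. Then $\psi$ is close to $\psi^*$, so all $w_{ij}\ge c$. This excludes $\sigma=-1$, because
$$\sum_{i<j\le3}\|z_i+z_j\|^2=3+\|z_1+z_2+z_3\|^2\ge3.$$
The claim then follows with $y=z_1$. If the left side exceeds that constant, the claim is trivial, since $\sum_j\|u_j-\hat y\|^2\le4p$ for any unit factors. ∎

Let $\mathcal A=\{\hat y^{\otimes p}:y\in\mathcal Y\}$.

**Lemma 4.** *There is a tensor $Q$ with $\|Q\|_\sigma=1$, $\|Q\|^2\le Cq^2$ and $\langle Q,A\rangle=1$ for all $A\in\mathcal A$, such that every simple $Z$ satisfies*
$$\|Z\|^2-2\langle Q,Z\rangle+1\ \ge\ c\operatorname{dist}(Z,\mathcal A)^2. \tag{4}$$

*Proof.* Let $G$ be the symmetric tensor determined by
$$G(u,\dots,u)=\tau^{p-3}\Big[g(\zeta)-\tfrac32\tau\|\zeta\|^2+\tfrac12\tau^3\Big],\qquad u=(\alpha\tau,\beta\zeta).$$
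Let $e_0$ be the first basis vector of $\mathbb R^{1+n}$, and let $T$ be the trilinear form $\sum_{v,w}\sqrt{W_{vw}}\,B_{vw}a'_va''_w$. Then $G$ is a combination, with coefficients bounded by $C$, of the symmetrizations of
$$e_0^{\otimes(p-3)}\otimes T,\qquad e_0^{\otimes(p-2)}\otimes I_n,\qquad e_0^{\otimes p}.$$
Each of these has spectral norm at most $1$ and squared Frobenius norm at most $n$. Hence $\|G\|_\sigma\le C$ and $\|G\|^2\le Cn$.

For unit $y$ we have $G(\hat y,\dots,\hat y)=g(y)-1$. Any $y_*\in\mathcal Y$ maximizes $g$ on the sphere, so Euler's identity gives $\nabla g(y_*)=3y_*$. The polynomial above therefore has zero gradient at $(\tau,\zeta)=(1,y_*)$. Since $G$ is symmetric,
$$G(\,\cdot\,,\hat y_*,\dots,\hat y_*)=0. \tag{5}$$

Given an atom $A$, take $u_j$ and $y$ from Lemma 3, and let $y_*\in\mathcal Y$ be nearest to $y$. Put $\delta^2=\sum_j\|u_j-\hat y\|^2$ and $\eta=\|y-y_*\|$. Telescoping gives
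$$\langle G,A\rangle-\big(g(y)-1\big)=\sum_jG(\hat y,\dots,\hat y,\ u_j-\hat y,\ u_{j+1},\dots,u_p).$$
In the $j$th term, the other $p-1$ arguments are unit vectors within $\delta+\eta$ of $\hat y_*$. By (5), that term is at most $(p-1)\|G\|_\sigma\,\delta(\delta+\eta)$. Lemma 2 and the arithmetic–geometric mean inequality now give
$$\langle G,A\rangle\le-c\eta^2+C\delta^2 .$$
Lemma 3 gives $1-\langle Q_0,A\rangle\ge c\delta^2$. So for a small $\varepsilon>0$ depending only on $p$, the tensor $Q=Q_0+\varepsilon G$ satisfies
$$1-\langle Q,A\rangle\ge c(\delta^2+\eta^2)\ge c\,\|A-A_*\|^2,\qquad A_*=\hat y_*^{\otimes p}.$$
Moreover, $\langle Q,\cdot\rangle=1$ on $\mathcal A$. Hence $\|Q\|_\sigma=1$, and $\|Q\|^2\le Cn\le Cq^2$.

Finally, let $Z=rA$ with $r\ge0$. The left side of (4) is $(r-1)^2+2r(1-\langle Q,A\rangle)$, while $\|Z-A_*\|^2=(r-1)^2+r\|A-A_*\|^2$. This proves (4). ∎

### Choice of the data

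We use one of two graphs on $[m]$, each with $p$ ordered edges $(l_j,l'_j)$:

- the **matching**, with $m=2p$ and edges $(2j-1,2j)$;
- the **cycle**, with $m=p$ and edges $(1,2),\dots,(p-1,p),(p,1)$.

Set $q=\lceil(256d)^{1/m}\rceil$ and $N=q^m$, so that $256d\le N\le Cd$.

For $x\in[q]^m$, let $H_x$ be the coordinate tensor whose $j$th factor selects the entry of $B$ in row $(l_j,x_{l_j})$ and column $(l'_j,x_{l'_j})$. The edges cover $[m]$, so the $H_x$ are distinct, and hence orthonormal.

Each $A\in\mathcal A$ comes from some $a\in\mathcal S$. The positions of the nonzero entries of $a$ define the *label* of $A$ in $[q]^m$. By the definition of $\Phi$, we have $\langle H_x,A\rangle=0$ unless $x$ is the label of $A$.

Given signs $\xi_x=\pm1$, let $A_x\in\mathcal A$ have label $x$, sign $\xi_x$ in the first part, and positive signs in the other parts. For the cycle we always take $\xi_x=1$. In both cases,
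$$\langle H_x,A_x\rangle=\gamma\,\xi_x,\qquad \gamma=\Big(\frac\beta{\sqrt3\,\omega m}\Big)^p\ge c .$$

**Lemma 5.** *Let $h=2q\sqrt{2p\ln(1+4p)}$ for the matching, and $h=1$ for the cycle. The signs can be chosen so that, for every $J\subset[q]^m$ with $|J|=d$ and every tensor $E$ with $\|E\|_\star\le\gamma/(4h)$,*
$$\sum_{x\notin J}\Big|\frac{\gamma\xi_x}N-\langle H_x,E\rangle\Big|\ge\frac\gamma4 .$$

*Proof.* Let $R_J(\xi)$ be the minimum of the left side over such $E$, and put $H_J=\sum_{x\notin J}\xi_xH_x$. Using $|t|\ge\xi_xt$ in each term, and then duality,
$$R_J(\xi)\ge\gamma\Big(1-\frac dN-\frac{\|H_J\|_\sigma}{4h}\Big). \tag{6}$$

*The cycle.* Given unit vectors $u_j$, let $B_j$ be the entrywise absolute value of the $q\times q$ block of $u_j$ indexed by the $j$th edge. Then
$$|H_J(u_1,\dots,u_p)|\le\operatorname{tr}(B_1\cdots B_p)\le\prod_j\|B_j\|\le1 .$$
So (6) gives $R_J\ge\gamma/2$.

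*The matching.* Choose the signs independently and uniformly. The tensor $H_J$ is supported on a block of format $q^2\times\dots\times q^2$. Take a $1/(2p)$-net of the unit sphere of $\mathbb R^{q^2}$ with at most $(1+4p)^{q^2}$ points. Then $\|H_J\|_\sigma$ is at most twice the maximum of $H_J$ over $p$-tuples of net points. Each such value is a Rademacher sum of variance at most one. The expected maximum of $M$ such sums is at most $\sqrt{2\ln M}$. Hence $\mathbb E\|H_J\|_\sigma\le h$, and (6) gives $\mathbb ER_J\ge\gamma/2$.

McDiarmid's inequality [16] states that a function of $N$ independent variables, which changes by at most $b$ when one variable changes, falls at least $t$ below its mean with probability at most $\exp(-2t^2/(Nb^2))$. For $R_J$ we may take $b=2\gamma/N$, so
$$\Pr\big(R_J<\gamma/4\big)\le e^{-N/32}.$$
Since $N/d\ge256$, the number of sets $J$ is at most $(eN/d)^d<e^{N/32}$. So some choice of signs works for every $J$. ∎

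### Proof of Proposition 4

Use the matching if $(\rho_0,h_0)=(d^{1/p},d^{1/p})$, and the cycle if $(\rho_0,h_0)=(d^{2/p},1)$. In both cases $q^2\le C\rho_0$ and $h^2\le Ch_0$. With $Q$ from Lemma 4 and the signs from Lemma 5, set
$$Y=\frac1N\sum_xA_x,\qquad X=Y+\lambda Q .$$
We have $1=\langle Q,Y\rangle\le\|Y\|_\star\le1$, and $X\neq0$ because $\langle Q,X\rangle>0$. Proposition 2 therefore gives $Y^*=Y$, $s=1$ and $\rho=\|Q\|^2\le C\rho_0$.

Let $Z_1,\dots,Z_d$ be simple, let $A'_k\in\mathcal A$ be nearest to $Z_k$, and put $E=\frac1d\sum_k(Z_k-A'_k)$. A difference of two simple tensors lies in a tensor product of spaces of dimension at most two. Expanding it in an orthonormal product basis shows that its nuclear norm is at most $2^{p/2}$ times its Frobenius norm. With (4), this gives
$$\|E\|_\star^2\le\frac{2^p}d\sum_k\|Z_k-A'_k\|^2\le\frac Cd\sum_k\varphi(Z_k).$$
If $\|E\|_\star>\gamma/(4h)$, then $\frac1d\sum_k\varphi(Z_k)\ge c/h_0$, which is the second alternative.

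Otherwise, let $J$ be a set of size $d$ containing the labels of all the $A'_k$. For $x\notin J$,
$$\langle H_x,Y^*-\bar Z\rangle=\frac{\gamma\xi_x}N-\langle H_x,E\rangle .$$
Lemma 5, orthonormality of the $H_x$, and Cauchy–Schwarz yield
$$\|Y^*-\bar Z\|^2\ge\frac{\gamma^2}{16N}\ge\frac cd,$$
which is the first alternative. ∎
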